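# Hash & Hold: Bounded-Load Consistent Hashing with Constant Amortized Relocations under Random Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent hashing is used because a change to the system relocates few items. Bounding the server loads weakens this guarantee: on a ring with a fraction $\varepsilon$ of spare capacity, the known bound is $O(1/\varepsilon^2)$ relocations per item update. Hash & Adjust stores $m$ items on $n$ servers with only $\alpha$ spare slots per server, which drives $\varepsilon$ towards zero. We ask whether such a ring can still be consistent.

We show that it can. For fully random hashing and oblivious requests, our algorithm H&H relocates $O(1)$ items per item update and $O(m/n+\alpha)$ items per server change, amortized and in expectation, for every $\alpha\ge1$. It uses the standard ring lookup and keeps recently accessed items at their first server. The bounds count relocated items, not distances or messages. For adversarial hash values, the optimal amortized number of relocations per item update is $\Theta(\log n)$, and the lower bound holds even offline.

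## 1 Introduction

Consistent hashing [2] lets a distributed system add and remove items and servers while leaving almost all data in place. Mirrokni, Thorup and Zadimoghaddam [3] added hard capacities by forwarding items from full servers along the ring. This has a price, because one update can now set off a chain of relocations, and the chain grows as the spare capacity shrinks.

Pourdamghani, Avin, Sama, Shiran and Schmid [1] make two further changes in their algorithm Hash & Adjust (H&A). They reduce the spare capacity to an additive constant per server. They also give up the canonical placement of [3] and rearrange items according to demand. The first change makes the known relocation bounds very weak. The second shows that the ring has freedom which those bounds do not use. This suggests our question:

> *Can the freedom to rearrange items make an almost completely full ring as consistent as a ring without capacities?*

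Our main contribution is *Hash & Hold* (H&H), which answers this positively for fully random hashing and oblivious requests. In expectation, it makes a constant amortized number of relocations per item or slot that is added or removed. The spare capacity must stay near a target level, but the constant does not depend on that level (Theorem 1). With additive capacities, this gives $O(1)$ relocations per item operation and $O(m/n+\alpha)$ per server change (Theorem 2). For $\alpha=O(m/n)$ these bounds are optimal, since an inserted item must be stored and a departing server holds $m/n$ items on average.

We complement this with tight bounds for arbitrary hash values. A simple rule makes $O(\log n)$ amortized relocations per item update (Theorem 3), and even an offline algorithm can be forced to make $\Omega(\log n)$ (Theorem 4).

## 2 Motivation and Overview of H&H

**The ring with bounded loads.** A lookup starts at the first server after the hash value of the item. It walks clockwise until it finds the item or has searched a non-full server. Hence, when a full server gains a free slot, some item that was forwarded past it must be brought back. That item leaves a new hole, and the process repeats.

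**Loss of consistency.** For capacity $c=(1+\varepsilon)m/n$ with $\varepsilon\le1$, the algorithm of [3] relocates $O(1/\varepsilon^2)$ items per item update and $O(c/\varepsilon^2)$ per server change. Aamand, Knudsen and Thorup [4] improve this by giving each server many positions. For the additive capacities of H&A we have $\varepsilon\approx\alpha/c$. With constant $\alpha$, even the bound of [4] is then of order $\sqrt{c/\log c}$ per item update.

| Algorithm | Positions per server | Hash values | Relocations per item update |
|---|---|---|---|
| Bounded loads [3] | one | random | $O(1/\varepsilon^2)$ expected |
| Virtual servers [4] | many | random | $O(1/\varepsilon)$ expected, less for large $c$ |
| Farthest-first (Theorem 3) | one | arbitrary | $O(\log n)$ amortized |
| H&H (Theorems 1 and 2) | one | random | $O(1)$ expected amortized |

*Table 1: Relocation bounds for consistent hashing with bounded loads.*

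**What can be saved.** The total distance between the items and their first servers does not depend on the placement, as Peterson [6] observed for linear probing. So the mean lookup length cannot be changed, and every algorithm must transport items at least as far as this total changes. What we can choose is how many items share that distance. This matters when servers can send data directly to each other, as in the overlay networks that [1] envisages on top of the ring.

**Overview of H&H.** Our basic tool is a binary tree over the ring that handles an update with logarithmically many relocations. H&H removes the logarithm by placing items in three layers.

- Most items are placed *locally*, close to their hash values. This is safe wherever enough items arrive from the left to fill the slots that remain.
- A *core* tree places most of the other items. It follows only the net random fluctuation of each region, so it changes rarely.
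- A *top* tree places a few spare items in the slots that the core leaves free, and it absorbs the individual updates. These slots are strongly clustered, so a typical update passes through almost all levels of the tree without meeting one.

## 3 Model and Preliminaries

**Items, servers and slots.** Items and servers, together called *keys*, are hashed to distinct points of a circle. "After" and "right" mean clockwise. The *head* of an item is the first server after it, and its *host* is the server that stores it. A server of capacity $c$ owns $c$ *slots*, which we treat as consecutive points at its hash value. A placement assigns the items to distinct slots, and an item *passes* the points between itself and its slot. There are always more slots than items. Logarithms are to base 2.

**Invariant 1.** *No item passes a free slot.*

We call such a placement *legal*. Up to reordering inside servers, which is free, this is the requirement of [1, 3] that an item is forwarded only past full servers.

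The *excess* $X(A)$ of an arc $A$ is the number of items hashed to $A$ minus the number of slots in $A$. A *run* is a maximal arc without a free slot. The following fact is standard.

**Lemma 1.** *In a legal placement, a slot $p$ is occupied if and only if some arc ending with $p$ has nonnegative excess. In particular, the free slots do not depend on the placement. Every run has excess $0$.*

*Proof.* If $p$ is occupied, let $q$ be the last free slot before it. The slots of $(q,p]$ hold items from $(q,p]$, so this arc has nonnegative excess. If $p$ is free, the items of any arc ending with $p$ occupy other slots of that arc, so its excess is negative. Finally, no item enters or leaves a run. ∎

**Cost model.** An *update* inserts or deletes one item or one slot. The arrival or departure of a server of capacity $c$ thus consists of $c$ updates. A *relocation* gives an item a new host, and we count the first placement of an item as well. The placement must be legal after every update. An algorithm may inspect the whole state.

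**Random hashing.** In Sections 4 and 5, hash values are independent and uniform, and the updates are fixed in advance. A reinserted key keeps its hash value. We fix an integer constant $K\ge1$ and let $\sigma$ denote the number of free slots.

**Assumption 1.** *There are known integers $n,c\ge1$ and a number $1\le L\le n$ such that the following hold at all times.*

1. *Every capacity is at most $Kc$, and the total capacity is at least $cn/K$. At most $Kn$ distinct servers are present during any $cn$ consecutive updates.*
2. *We have $1\le\sigma\le Kcn/\sqrt L$. If $n>KL$, then also $\sigma\ge cn/(K\sqrt L)$.*

*We call such a sequence* regulated.

A system that keeps a $\Theta(\varepsilon)$ fraction of its slots free has $L=\min\{n,1/\varepsilon^2\}$. No lower bound on $\varepsilon$ is required. Hidden constants depend only on $K$.

## 4 H&H Algorithms

By enlarging $K$, we may assume that $n$ is a power of two and that $L=\lambda^{16}$ for a power of two $\lambda$. We scale the ring to $[0,n)$ and call the arcs $[i,i+1)$ *cells*.

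### 4.1 Pairing Trees

**The farthest-first rule.** An inserted item, or an item whose slot is removed, takes the first free slot after it. Now suppose that a slot $p_0$ is vacated or added. Among the items that pass $p_0$, take the item $v_1$ whose slot $p_1$ is farthest, and move it to $p_0$. Repeat with $p_1$, and stop when no item passes the hole. This restores legality. By the choice of $v_i$, the next item $v_{i+1}$ did not pass $p_{i-1}$. Hence

$$v_{i+1}\text{ is hashed strictly between }p_{i-1}\text{ and }p_i. \tag{1}$$

**The tree.** A *pairing tree* pairs items with slots bottom-up on the dyadic intervals of $[0,n)$, as in parallel parenthesis matching [8].

- A cell applies the farthest-first rule to its own items and slots. An item that finds no slot in the cell stays unpaired. It counts as passing all later slots of the cell and as being farthest.
- An inner node takes the unpaired items $I$ of its left child and the unpaired slots $F$ of its right child. It pairs $\min\{|I|,|F|\}$ items of $I$ with the leftmost slots of $F$, in any order. Its *split point* is its midpoint.
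- A final node above the root does the same with the unpaired items and unpaired slots of the root. Its split point is $0$.

**Lemma 2.** *A pairing tree maintains a legal placement. An update at a point $x$ changes the set of free slots by one element. It creates at most $D$ pairs in the cell of $x$, where $D$ is the number of distinct slot locations in that cell. It creates at most one pair at each ancestor of the cell, and none elsewhere.*

*Suppose that $x$ lies on an arc of length $\rho$ whose end slots, possibly equal, are free before and after the update. Then the changed free slot lies on this arc, and so does the split point of every node whose pairs change. There are $O(\log(2+\rho))$ such nodes, and $O(\log(2+\rho/L))$ of them are longer than $L$.*

*Proof.* By induction, within each dyadic interval no pair passes an unpaired slot, and all unpaired slots precede all unpaired items. The final node pairs all remaining items, so the placement is legal.

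An update changes the unpaired elements of its cell by one element, and (1) gives the bound $D$. A higher node handles a change of one element as follows.

- An item that enters $I$, or loses its slot, takes the first unused slot of $F$, if there is one.
- A slot that enters $F$, or loses its item, goes to an unpaired item of $I$, if there is one. Otherwise it goes to the item in the last used slot of $F$, if that slot lies further right.
- Any other change is passed on.

In each case at most one pair is created, and the unpaired elements change by one element.

When the pairs of a node change, the incoming and the outgoing element belong to old or new pairs of that node. These pairs all pass its split point, and none passes an end slot of the arc. Inside the cell, the outgoing element is likewise connected to $x$ through old and new pairs. So the change never leaves the arc. The ancestors longer than $2\rho$ have midpoints more than $\rho$ apart, so at most one of these midpoints lies on the arc. This gives both counts. ∎

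If $\lambda$ is below a suitable constant, H&H is a single pairing tree. From now on, $\lambda$ is large unless stated otherwise.

### 4.2 Insertion and Deletion in H&H

We cut the ring into *blocks* of length $\lambda^9$ and each block into *segments* of length $\lambda^6$. Let $R=c\lambda^7$. Every block is either *exact* or *lazy*.

**The three layers.** In a lazy block $B$, a *local pair* joins an item of one segment to a slot of the next segment of $B$. We keep local pairs that leave exactly $R$ slots unpaired, and hence $R+X(B)$ items.

Each unpaired slot is represented by a *token* just inside the left end of $B$. Each unpaired item is represented by a token just inside the right end. A number $y(B)$ of the item tokens are *spare*. We maintain two pairing trees:

- The *core* contains the items and slots of the exact blocks, and all tokens that are not spare.
- The *top tree* contains the spare tokens and the free slots of the core.

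Every change to the free slots of the core is forwarded to the top tree. A pair that involves tokens stands for the pair of their owners.

**Invariant 2.** *Every lazy block $B$ satisfies the following conditions.*

- **(L1)** *There are local pairs that leave exactly $R$ slots unpaired.*
- **(L2)** $0\le y(B)\le(K+4)c\lambda\le R+X(B)$.
- **(L3)** *Some arc that consists of whole blocks and ends where $B$ begins has excess at least $R$.*

**Lemma 3.** *The three layers form a legal placement, and no lazy block contains a free slot.*

*Proof.* Together, the two trees give a legal placement of the *virtual instance*, which consists of all tokens and the contents of the exact blocks. A whole block has the same excess in the virtual and the true instance. By (L3) and Lemma 1, all $R$ slot tokens of each lazy block are therefore occupied. So lazy blocks contain no free slot, and local pairs are legal.

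For any other item, walk clockwise from its hash value to its virtual position, on to its virtual slot, and on to its true slot. The first and last parts are empty or lie in lazy blocks, and the middle part is legal. The walk meets no free slot. It is therefore shorter than a full turn, and it is the arc that the item passes. ∎

**Rounds and epochs.** A *round* consists of $cn/\lambda^8$ updates, and an *epoch* consists of $\lceil\lambda^8/\log^2\lambda\rceil$ rounds. The target number of spare tokens is

$$y^*=\big\lceil (K+2)c\lambda-\sigma\lambda^9/n\big\rceil\in[\,2c\lambda,\ (K+2)c\lambda\,].$$

Within a round, $y(B)$ changes by the same amount as $X(B)$.

**Algorithm 1** (H&H update).

1. If an epoch begins, make lazy every exact block that satisfies (L1)–(L3) with $y(B)=y^*$.
2. If a round begins, reset $y(B)$ to $y^*$ in every lazy block, by transferring item tokens between the trees.
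3. Make exact every lazy block that would violate (L1)–(L3) after the update.
4. If the update lies in an exact block, apply it to the core. Otherwise repair the local pairs, and insert or delete one spare token in the top tree.

Conversions and resets are carried out as sequences of tree updates. We first add slots and delete items, and then insert items and remove slots. The stored items are moved only afterwards. The initial state, including the first execution of step 1, is built from scratch.

**Repairing local pairs.** The possible local pairs form a disjoint union of complete bipartite graphs, so any pairing that is not maximum can be extended. After discarding a pair that the update destroys, we restore the count $R$ by adding or dropping at most one pair. Then $O(1)$ tokens get new owners. The numbers $R$ and $R+X(B)-y(B)$ are unchanged, so the core is unchanged. Apart from new pairs in the top tree, this gives new slots to $O(1)$ items.

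### 4.3 Access in H&H

We add demand-awareness on top of the placement above, which we call the *base* placement. An access *pins* the item to a slot of its head, unless it is already pinned. If all these slots are taken by pins, the least recently accessed one is released. A pin is also released when its item or slot is deleted, or when the head changes. While the head and its capacity $c$ stay the same, an accessed item thus remains pinned until $c$ other items with that head have been accessed.

Proofs of statements marked (★) are in Appendix A.

**Lemma 4 (★).** *One can maintain a legal placement that stores every pinned item at its head, with $O(1)$ relocations per change of a pin and per change of an item's base slot.*

## 5 Consistency

We bound the number of times an item receives a new base slot, which also bounds the relocations. We first collect properties of the hash values and then account for the steps of Algorithm 1.

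### 5.1 Fluctuations of the Excess

A subscript $t$ refers to the state after $t$ updates. The *centered excess* of an arc is
$$Y_t(A)=X_t(A)+\sigma_t|A|/n .$$

**Lemma 5 (★).** *Fix a time $t_0$ and an arc $A$ of length $a\ge1$.*

*(a) $\mathbb E\big[\max_{A'\subseteq A}Y_{t_0}(A')^2\big]=O(c^2a)$, where $A'$ ranges over arcs.*

*(b) For $t_0\le t\le t_0+U$, we have $\mathbb E[(Y_t(A)-Y_{t_0}(A))^2]\le KcUa/n$. Moreover, $\max_t|X_t(A)-X_{t_0}(A)|$ over this range is at most a sum of independent variables in $[0,Kc]$ with total mean at most $Ua/n$.*

*(c) For $0<\theta\le1$, the probability that $|Y_t(A)-Y_{t_0}(A)|\ge cz$ for some $t\in[t_0,t_0+\theta cn]$ is at most*
$$O(a)\exp\!\big(-\Omega(\min\{z,\ z^2/(\theta a)\})\big).$$
*With $\theta=1$, the same bound holds for $|Y_t(A)|$, and for the deviations of the numbers of items and of slots in $A$ from their means.*

Fix a block $B$ and an epoch. Over that epoch, let $\rho_B$ be the greatest length of a run that meets $B$, let $D_B$ be the greatest number of servers in a cell of $B$, and let $N_B$ be the greatest number of items and slots in $B$. Put $Z_B=D_B+\log(2+\rho_B)$.

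**Lemma 6 (★).** *(a) For every $\lambda\ge1$, the run through a fixed point at a fixed time has length at least $a$ with probability $O(L/a)$.*

*(b) $\mathbb E[Z_B^4]=O(\log^4\lambda)$ and $\mathbb E[N_B^4]=O((c\lambda^9)^4)$.*

The next lemma says that, among many length scales, one is likely to show a large surplus.

**Lemma 7 (★).** *Fix a constant $H$, a time, a block boundary $x$, and $b\in[\lambda^{14},L]$. With probability $1-O_H(\log^{-6}(2L/b))$, there is an arc $W$ ending at $x$ whose length is a power of two in $[b,L]$ and which satisfies $Y(W)\ge Hc\sqrt{|W|}$.*

**Conditioning on one key.** To analyze a single update, we condition on the hash value of its key, which determines its block. Resampling that key changes each item count, slot count and excess by at most $Kc$. The tail bounds in Lemmas 5–7 and 9 are all proved through thresholds on these quantities, and they absorb such an error. So these bounds, and the moment bounds in Lemmas 5(a) and 6(b), also hold under this conditioning.

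### 5.2 Insertions and Deletions

**Lemma 8.** *Every tree update that Algorithm 1 makes for a block $B$ creates $O(Z_B)$ pairs, including those of the update forwarded to the top tree.*

*Proof.* Consider step 4. Of the states before and after it, take the one with larger excess, and take its run through the updated point. By Lemma 1, the end slots of this run are free in both states.

Now consider a conversion or reset. The block is lazy at the start or at the end, and the true instance does not change. So $B$ lies inside one run, whose end slots are free at both moments. By the order of the tree updates, the virtual excess of every arc first falls and then rises. By Lemma 1, the two slots stay free throughout.

In both cases these slots are free in both trees, so Lemma 2 applies with $\rho\le\rho_B$. A cell of $B$ has at most $D_B+1$ slot locations. Cells of the top tree contain no pairs, because spare tokens lie at their right ends. ∎

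**Lemma 9.** *With probability $1-O(\log^{-6}\lambda)$, a given block $B$ is lazy throughout a given epoch, from the end of its step 1.*

*Proof.* We check the three conditions.

*Segment counts.* Apply Lemma 5(c) with $z=\lambda^{3.5}$ to the $\lambda^3$ segments of $B$. Except with probability $e^{-\Omega(\lambda)}$, their item and slot counts stay within $c\lambda^{3.5}$ of the means. The mean slot count is $\Theta(c\lambda^6)$, and the mean item count is smaller by at most $Kc$. A maximum set of local pairs then leaves at most
$$O(c\lambda^6)+\lambda^3\cdot O(c\lambda^{3.5})\le R$$
slots unpaired. Also, $B$ has more than $R$ slots, and $|X(B)|=O(c\lambda^{6.5})$. This gives (L1) and the last inequality of (L2).

*Spare tokens.* By Lemma 5(b), the change of $y(B)$ within a round is bounded by a sum of independent variables in $[0,Kc]$ with mean at most $c\lambda$. By Chernoff's bound, this sum exceeds $2c\lambda$ with probability $e^{-\Omega(\lambda)}$. A union bound over at most $\lambda^8$ rounds gives the rest of (L2).

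*Surplus from the left.* Apply Lemma 7 at the start of the epoch and the left end of $B$, with $H=K+2$ and $b=\lambda^{14}$. It gives an arc $W$ of some length $u$, except with probability $O(\log^{-6}\lambda)$. Apply Lemma 5(c) to each of the $O(\log\lambda)$ candidates for $W$, with $z=\sqrt u$ and $\theta=O(\log^{-2}\lambda)$. Except with probability $e^{-\Omega(\log^2\lambda)}$, none of them loses $c\sqrt u$ of its centered excess during the epoch. Then
$$X_t(W)\ge(K+1)c\sqrt u-Kcu/\sqrt L\ge c\sqrt u\ge R$$
throughout the epoch, which is (L3). ∎

**Lemma 10.** *For each update, the lazy case of step 4 creates $O(1)$ pairs in expectation.*

*Proof.* Condition on the hash value of the updated key, and let $x$ be the right end of its block. By Lemmas 2 and 6(a), the final node and the nodes longer than $L$ contribute $O(1)$ in expectation.

The inserted or deleted token is passed up the top tree at no cost until it reaches a node that contains a slot to the right of $x$. So the ancestor of length $a\le L$ creates a pair only if the core has a free slot in the arc $A$ of length $a$ after $x$. Let $P(a)$ be the probability of this event.

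Suppose that $\lambda^{12}\le a\le L$. Put $b=\sqrt{aL}$ and $H=4K+10$. By Lemmas 7 and 5(a), both of the following hold except with probability $O(\log^{-6}(2L/b)+a/b)=O(\log^{-6}(2L/a))$:

- Some arc $W$ ending at $x$ has length $u\in[b,L]$, a power of two, and satisfies $Y(W)\ge Hc\sqrt u$.
- Every arc $A'\subseteq A$ satisfies $|Y(A')|\le c\sqrt b$.

The whole ring has $Y=0$, so $a\le u\le n/2$, and $W$ and $A$ are disjoint.

Let $p$ be a slot of the core in $A$. We bound the core's excess on the arc from the start of $W$ to $p$, which has length at most $2u$. Per unit of length, the centering accounts for at most $Kc/\sqrt L$. By (L2), the spare tokens account for at most $(K+4)c/\sqrt L$. If $p$ is a token, we use these estimates up to the start of its block and subtract at most $R\le c\sqrt u$ more. The excess in the core is therefore at least
$$Hc\sqrt u-c\sqrt b-R-(2K+4)c\cdot\frac{2u}{\sqrt L}\ \ge\ (H-4K-10)\,c\sqrt u=0 .$$
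By Lemma 1, $p$ is occupied in the core. Hence $P(a)=O(\log^{-6}(2L/a))$.

These bounds sum to $O(1)$ over the powers of two in $[\lambda^{12},L]$. Each of the $O(\log\lambda)$ smaller lengths contributes at most $P(\lambda^{12})=O(\log^{-6}\lambda)$. ∎

**Theorem 1.** *For fully random hashing and every fixed regulated sequence of $T$ updates, H&H maintains a legal placement with $O(T+cn)$ relocations in expectation. The constant depends only on $K$.*

*Proof.* Building the initial state costs $O(cn)$. If $\lambda$ is bounded, Lemmas 2 and 6(a) give $O(1)$ per update, because the cell of the update contains $O(1)$ servers in expectation. For large $\lambda$, there are three kinds of cost.

*Step 4.* The lazy case costs $O(1)$ by Lemma 10. By Lemmas 8, 9 and 6(b) and the Cauchy–Schwarz inequality, the exact case contributes $O(\log^{-3}\lambda\cdot\log\lambda)$ per update.

*Resets.* A block that is lazy at the end $t'$ of a round has been lazy since its start $t$. Its value $y(B)$ equals $y^*_t+X_{t'}(B)-X_t(B)$. By the definition of $y^*$,
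$$|y(B)-y^*_{t'}|\le|Y_{t'}(B)-Y_t(B)|+1 .$$
By Lemma 5(b), the right side has second moment $O(c^2\lambda)$. By Lemmas 8 and 6(b), the reset therefore costs $O(c\sqrt\lambda\log\lambda)$ in expectation. The sum over all $n/\lambda^9$ blocks is $O(cn\log\lambda/\lambda^{8.5})$, which is at most a constant times the length of the round.

*Conversions.* To an epoch we charge the conversions during it and those at the start of the next one. These are at most two per block, and none for a block that is lazy throughout. Each costs $O(N_BZ_B)$. By Hölder's inequality and Lemmas 9 and 6(b), the expected cost per block is
$$O\big(\log^{-3}\lambda\cdot c\lambda^9\cdot\log\lambda\big).$$
The sum over all blocks is $O(cn/\log^2\lambda)$, which is proportional to the length of an epoch. An incomplete last epoch is covered by the term $O(cn)$. ∎

**Linear probing.** Theorem 1 also holds for fixed, equally spaced servers of capacity one. There the slot count of an arc is within 1 of its mean, so Lemmas 5–7 need only be applied to the items. For large $\lambda$, the $\Omega(n)$ items supply the variance needed in Lemma 7. Thus a linear probing table whose free fraction stays $\Theta(\varepsilon)$ needs $O(1)$ expected amortized moves per update, without tombstones, for any $\varepsilon$.

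**Additive capacity.** Fix an integer $\alpha\ge1$, and let $m$ and $n\ge1$ now be the current numbers of items and servers. As in H&A, we set all capacities to $\lceil m/n\rceil+\alpha$. We recompute this value whenever $m/n$ has moved by at least $1/2$ since the last computation. After each operation, every load is thus below $m/n+\alpha+3/2$.

**Theorem 2 (★).** *Consider fully random hashing and any fixed sequence of accesses and of item and server insertions and deletions, starting from an empty system. With the capacities above, H&H makes an expected amortized number of $O(1)$ relocations per item operation and $O(m/n+\alpha)$ per server operation. The constants are absolute.*

## 6 Arbitrary Hash Values

In this section an adversary chooses the hash values, and we drop Assumption 1.

### 6.1 Upper Bound

The farthest-first rule alone, applied to the whole ring, achieves a logarithmic bound. We use a sum-of-logarithms potential in the style of Sleator and Tarjan [9].

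**Theorem 3.** *Suppose that there are always at most $n$ servers, each of capacity at most $c$, and initially no items. On $T$ updates that include $J$ server arrivals, the farthest-first rule makes at most $(1+\log n)T+cJ\log n$ relocations.*

*Proof.* Let $\ell(v)$ be the number of servers visited by a lookup of $v$, and let $\Phi=\sum_v\log\ell(v)\ge0$. Placing an item in the first free slot costs 1 and raises $\Phi$ by at most $\log n$.

Consider a chain $v_1,\dots,v_r$ that fills a hole. Number the servers clockwise, ending with one that was non-full before the update. Let $a_i$ be the head of $v_i$, and let $b_i$ be the server of $p_i$. The lookup length of $v_i$ falls from $\ell_i=b_i-a_i+1$ to $x_i=b_{i-1}-a_i+1$. By (1), $a_{i+1}>b_{i-1}$, so $x_i+x_{i+1}\le\ell_i$ for $i<r$. Hence
$$\Big(\prod_{i=1}^r x_i\Big)^2=x_1x_r\prod_{i<r}x_ix_{i+1}\le n\cdot4^{-(r-1)}\Big(\prod_{i=1}^r\ell_i\Big)^2 .$$
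It follows that $r+\Delta\Phi\le1+\frac12\log n$.

A new server first appears without slots, which lengthens the lookups that pass it by one. At most $c$ of these end at the $j$-th server after it, and they had length at least $j$. So $\Phi$ rises by at most $c\sum_{j<n}\log(1+1/j)=c\log n$. Deleting an item or a server without slots does not raise $\Phi$. ∎

A swap between neighboring servers raises $\Phi$ by at most 1. The rule can therefore be combined with the access procedure of H&A, at one extra amortized relocation per swap.

### 6.2 Lower Bound

We construct a sequence in which the typical link between neighboring servers is passed by $\Omega(\log n)$ items, while a link passed by no item keeps jumping around the ring. The construction combines Fibonacci hashing [7] with the following result.

**Schmidt's theorem [10].** *There is a constant $\gamma>0$ such that for all $N\ge2$ and $y_0,\dots,y_{N-1}\in[0,1)$, there are $M\le N$ and $\beta\in[0,1]$ with $\big|\#\{s<M:y_s<\beta\}-M\beta\big|\ge\gamma\log N$.*

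**Theorem 4.** *Consider $n$ fixed servers of capacity $c$, where $n$ is large, and let $cn/2\le m<cn$. There is a sequence of item updates, with suitably chosen heads, on which every algorithm that maintains a legal placement makes $\Omega(\log n)$ relocations per update on average. This includes offline algorithms. After the first $m$ insertions, the number of items stays in $[m-4,m]$.*

Taking $m=(c-\alpha)n$ with $c\ge2\alpha$ gives the capacities of H&A.

*Proof.* Let $N$ be the largest Fibonacci number at most $n/4$, and let $g$ be the preceding one.

*The profile.* Apply Schmidt's theorem to $y_s=(sg\bmod N)/N$, and let $Q=\{sg\bmod N:s<M\}$. Round $\beta$ up to a multiple of $1/N$, and take the complementary interval if necessary. This gives a cyclic interval of some number $u$ of residues that contains at most $Mu/N-\gamma\log N+1$ elements of $Q$. On $\mathbb Z_N$, define
$$G(x)=|Q\cap[x,x+u)|-\min_{x'}|Q\cap[x',x'+u)| .$$
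Then $0\le G\le N$, consecutive values differ by at most 1, and $G(z)=0$ for some $z$. The first term has average $Mu/N$, so the average $\bar G$ of $G$ is at least $\gamma\log N-1$.

*The sequence.* Put $k_t(x)=G(x-tg)$ for $1\le x\le N$, and $k_t(0)=0$. In snapshot $t$, server $x\le N$ is the head of $c+k_t(x)-k_t(x-1)\ge0$ items. Server $N+1$ is the head of the remaining $m-cN-k_t(N)\ge0$ items.

Filling the servers in order gives a legal placement in which servers $1,\dots,N$ are full and server $n$ is not. By Lemma 1, the same holds for every legal placement. So exactly $k_t(x)$ items pass the link from $x$ to $x+1$, for each $1\le x\le N$.

From $t$ to $t+1$, the set $Q+tg$ loses one element and gains one. Thus $k_{t+1}-k_t$ is a difference of the indicator functions of two cyclic intervals. Consecutive snapshots therefore differ by at most four deletions, followed by equally many insertions.

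*Counting relocations.* A *stay* is a maximal period in which an item keeps its host. Suppose that a stay lasts for $\tau\ge1$ snapshots and that the item passes $w\ge1$ of the links $1,\dots,N$. These consecutive links avoid $z+tg \bmod N$ for $\tau$ consecutive values of $t$. In particular $\tau<N$, because $g$ and $N$ are coprime.

Let $q>\tau/2$ be the largest Fibonacci number at most $\tau$, and let $q'$ be the preceding one. Then $q'$ and $q$ are coprime, and $|g/N-q'/q|\le1/q^2$. So any $q$ consecutive points $(z+tg)/N \bmod 1$ are obtained from $q$ equally spaced points by moving each by at most $1/q$. They meet every closed arc of length $3/q$. Hence $w-1<3N/q$, which gives $w\tau\le8N$.

Over $S$ snapshots, the products $w\tau$ of all stays sum to $\sum_{t,x}k_t(x)=SN\bar G$. There are thus at least $S\bar G/8$ stays, and each begins with a relocation. There are at most $m+8S$ updates, so any $S\ge m$ proves the claim. ∎

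## 7 Further Related Work

**Consistent hashing and storage utilization.** The closest results are [3] and [4]. Their bounds hold in expectation for each operation, and their placements are history independent. H&H is amortized and history dependent. The scheme of [4] also has much faster lookups than any placement on a single, nearly full ring. Bender, Kuszmaul, Shi and Silver [5] obtain load $m/n+O(1)$ with $O(\log\log(m/n))$ expected relocations per update, using two choices per item on a fixed set of servers. From [1] we take additive capacities and the freedom to rearrange items. We do not use its competitive analysis, and we make no competitive claim about access costs.

**Linear probing and reallocation.** The classical deletion procedure [7] fills a hole with the nearest eligible item, whereas farthest-first takes the opposite choice. Graveyard hashing [11] speeds up updates at high load with tombstones and periodic rebuilds. Its variant in [12] interleaves a small dynamic table with a large static one, which is similar in spirit to our top tree and core. Krapivin, Kuszmaul and Wang [13] speed up insertions by skipping free slots. These works bound running time and do not maintain Invariant 1 on the stored items alone. Counting moved items regardless of distance is standard in reallocation problems, such as the scheduling of unit jobs with time windows [14].

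## 8 Conclusion & Future Work

Under fully random hashing and oblivious requests, a ring with additive spare capacity can be as consistent as a ring without capacities, up to a constant factor in the expected amortized number of relocations. For adversarial hash values, the loss per item update is $\Theta(\log n)$.

H&H uses a global view of the state, and its constants are large. Farthest-first needs no auxiliary state and is the more practical rule. It remains open whether the constant bound can be achieved without amortization, with limited independence, or by a similarly simple rule.

## A Omitted Proofs

Give each key $e$ a weight $w_t(e)$. It is $1$ for a present item, minus the capacity for a present server, and $0$ for an absent key. Then $X_t(A)=\sum_e w_t(e)\mathbf 1[e\in A]$, and $Y_t(A)$ is this sum minus its mean. By Assumption 1,
$$|w_t(e)|\le Kc,\qquad c^2n/K^3\le\sum_e w_t(e)^2=O(c^2n). \tag{2}$$
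The lower bound is the Cauchy–Schwarz inequality applied to the servers.

### A.1 Proof of Lemma 4

For each pinned item, draw an arrow from its base slot to its pin. The slots split into directed cycles and directed paths, possibly of length zero. Store each pinned item at its pin. An unpinned item has its base slot at the end of a path, and we store it at the start of that path. No slot is used twice.

We check legality at the level of servers. On a cycle, or on a path that ends in an occupied slot, all slots remain occupied. If a path ends in a free slot, the server of that slot is non-full and hosts all items of which it is the head. Following the arrows backwards, the whole path lies in that server. So no load changes.

Pinned items are at their heads. The lookup of an unpinned item is its base lookup, followed by the base lookups of the pinned items on its path in reverse order. It therefore passes only full servers.

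An unpinned item with an unchanged base slot moves only if its path loses an arrow or gains one at its start. Each changed arrow affects at most one old path in this way. Each change of a pin or base slot changes $O(1)$ arrows. ∎

### A.2 Proof of Lemma 5

(a) By splitting $A$ in half and rotating, assume that $A=[0,a]$ with $a\le n/2$. The process $Y([0,x])/(1-x/n)$ is a martingale in $x$. By (2), its second moment at $x=a$ is $O(c^2a)$. Doob's inequality bounds the maximum over prefixes, and every subarc is a difference of two prefixes. An endpoint among the slots of a server changes the excess by at most $Kc$.

(b) Let $r(e)=\max_t|w_t(e)-w_{t_0}(e)|$ over the $U$ updates. Then $r(e)\le Kc$ and $\sum_e r(e)\le U$. The variance is at most $(a/n)\sum_e r(e)^2\le KcUa/n$. The required sum is $\sum_e r(e)\mathbf 1[e\in A]$.

(c) Place a checkpoint every $\lceil cn/a\rceil\le2cn/a$ updates, so that there are $O(a)$ checkpoints. At each of them, $Y_t(A)-Y_{t_0}(A)$ is a sum of independent centered terms bounded by $Kc$, with variance at most $K\theta ac^2$. Bernstein's inequality gives the stated exponential bound for a deviation of $cz/2$.

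Until the next checkpoint, the centering term changes by at most $2c$. By (b), $X_t(A)$ changes by at most a sum with mean at most $2c$. By Chernoff's bound, these two changes total more than $cz/2$ with probability $O(e^{-\Omega(z)})$. A union bound proves the first claim. The other claims follow in the same way, using the variance bound $O(c^2a)$ from (2). ∎

### A.3 Proof of Lemma 6

If $n\le KL$, the claims about run lengths are immediate. Otherwise $\sigma/n\ge c/(K\sqrt L)$.

(a) We may assume that $a$ is at least a large constant times $L$. Consider a run through the point with length in $[b,2b)$. Its excess is 0, so its centered excess is at least $cb/(K\sqrt L)$. It splits into subarcs of the two arcs of length $\min\{2b,n\}$ on either side of the point. By Lemma 5(a) and Markov's inequality, such a run exists with probability $O(L/b)$. Sum over $b=a,2a,4a,\dots$

(b) Consider a run that meets $B$. Let $A$ be the arc formed by the cells that the run meets, and suppose that $|A|=b\ge L^2$. Then $X(A)$ is at least minus the number of slots in the at most two cells that contain the ends of the run. Also $\sigma b/n\ge cb^{3/4}/K$. So either $Y(A)\ge cb^{3/4}/(2K)$, or one of these cells has at least $cb^{3/4}/(4K)$ slots.

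There are $O(b)$ choices for $A$ and its end cells. By Lemma 5(c), the probability that this happens during the epoch is $O(b^2)e^{-\Omega(\sqrt b)}$. Hence $\mathbb E[\log^4(2+\rho_B)]=O(\log^4\lambda)$.

At most $Kn$ servers are present during the epoch. So $D_B$ is at most the maximum of $\lambda^9$ binomial variables with mean at most $K$, and $\mathbb E[D_B^4]=O(\log^4\lambda)$. The bound on $N_B$ follows from Lemma 5(c) with $a=\lambda^9$ and $z\ge a$. ∎

### A.4 Proof of Lemma 7

Let $r=\log(L/b)$. We may assume that $r$ exceeds a large constant depending on $H$ and $K$. Round $r^7$ and $b$ up to powers of two $q$ and $u_0$, and put $u_i=u_0q^i$. Let $j$ be maximal with $u_j\le\sqrt{bL}$. Then $j=\Theta(r/\log r)$ and $u_j/n\le2^{-r/2}$. Let $W_i$ be the arc of length $u_i$ that ends at $x$.

Reveal the keys in $W_0,W_1,\dots$ in turn. Call step $i\in\{1,\dots,j\}$ *good* if $|Y(W_{i-1})|\le c\sqrt{u_i}$ and the keys outside $W_{i-1}$ carry at least half of $\sum_e w(e)^2$. This is determined before step $i$. By the inequalities of Chebyshev and Markov, all steps are good except with probability $O(j/q+u_j/n)=O(r^{-6})$.

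Given the keys in $W_{i-1}$, each other key falls into $W_i$ independently with probability
$$\pi=\frac{u_i-u_{i-1}}{n-u_{i-1}}\in\Big[\frac{u_i}{2n},\frac12\Big].$$
The remaining keys have total weight $-\sigma-X(W_{i-1})$, so the conditional mean of $Y(W_i)$ is $(1-\pi)Y(W_{i-1})$. In a good step, this mean is at least $-c\sqrt{u_i}$, and by (2) the conditional variance is $\Omega(c^2u_i)$.

The summands are bounded by $Kc$, so the error in the Berry–Esseen theorem is $O(1/\sqrt{u_i})$. Hence, in a good step, $Y(W_i)\ge Hc\sqrt{u_i}$ holds with conditional probability at least some $p_0=p_0(H,K)>0$. The probability that all steps are good and none succeeds is at most $(1-p_0)^j=O(r^{-6})$. ∎

### A.5 Proof of Theorem 2

**Number of updates.** Let $\mu$ be the value of $m/n$ at the last computation of the capacity $c$. The quantity $|m-\mu n|$ starts at 0. It changes by at most 1 per item operation and by at most $\mu\le c$ per server operation. A recomputation happens only when this quantity is at least $n/2$, and it then changes $O(|m-\mu n|)$ slots. So an item operation causes $O(1)$ updates and a server operation causes $O(c)=O(m/n+\alpha)$ updates, amortized.

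**Regulated stages.** Within each operation, we first perform the updates that add slots or delete items. Between operations $\sigma=\Theta(\alpha n)$, and during an operation $\sigma$ lies between $\Omega(\alpha n)$ and $O(\alpha n+c)$.

A *stage* starts with the current $n$ and $c$ as parameters, and with $L=\min\{n,(c/\alpha)^2\}$. It ends once the number of servers or the capacity has doubled or halved. A single operation changes each of these by at most a constant factor. Every server arrival takes $\Omega(c)$ updates, and $cn/\sqrt L=\max\{c\sqrt n,\alpha n\}$. Hence each stage is regulated with an absolute constant $K$.

We apply Theorem 1 to each stage. A completed stage contains $\Omega(cn)$ updates, which pay for the additive term of the next stage. The arrival of the first server pays for the additive term of the first stage.

**Accesses.** Accesses do not affect the base placement. Each creates at most one pin, and each pin is released at most once. The proof of Theorem 1 counts all changes of base slots, so Lemma 4 completes the proof. ∎
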